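\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Time-Optimal Rest-to-Rest Control with One Undamped Mode:\\
A Proof from a Single Integral Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A double integrator with input bounded by one needs time $T_r=2\sqrt L$ to move a distance $L$ from rest to rest. If the same input drives an undamped unit-frequency oscillator, which must also start and end at equilibrium, the minimum time $T$ solves $(T/2)^2-2\arccos^2(\cos^2(T/4))=L$. Hegerfeldt obtained this law by a case analysis of Pontryagin extremals. Keppler obtained it, together with a full synthesis, from known symmetry and switch-counting theorems and a phase-plane analysis. We give a short, self-contained proof of Keppler's synthesis theorem and of his Pythagorean identity, for every step size and against all measurable controls. The proof writes the displacement lost by any competing maneuver as a weighted $L^1$ distance from an explicit bang-bang control. Optimality, uniqueness and strict monotonicity of the time-displacement law all follow from this identity. No theorem of optimal control is used.
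\end{abstract}

\noindent\emph{Key words:} time-optimal control, flexible structures, rest-to-rest maneuvers, moment conditions.

\section{Introduction}\label{sec:intro}

The fastest rest-to-rest motion of a double integrator accelerates fully for half the time and brakes fully for the other half, which gives $T_r=2\sqrt L$ for a normalized step $L$~\cite{athans}. The simplest flexible version of this problem adds one undamped oscillator driven by the same input. After a change of coordinates and time scale, it covers two masses joined by a spring, a structure with one bending mode, and a linearized overhead crane~\cite[App.~A]{keppler}.

Three structural facts about the flexible problem have long been known. The optimal trajectory is symmetric~\cite{barbieri}, the optimal control is odd about the midpoint of the maneuver~\cite{singh}, and it switches at most three times~\cite{paofranklin,pao}. Keppler and De Luca~\cite{deluca} constructed candidate trajectories. The problem also has a history in the Russian literature on the control of oscillations~\cite{chernousko}, and Kayumov~\cite{kayumov} treats the optimal motions of the linearized cart and pendulum as known. We have not consulted the monograph~\cite{chernousko}, and we claim no novelty for the solution itself.

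The closest works are two derivations of that solution. Hegerfeldt~\cite[Secs.~II--III]{hegerfeldt} gives the switching times and the time-displacement law for an oscillator carried by a wagon. He maximizes distance at fixed time, symmetrizes the control, and applies the maximum principle. He then eliminates competing extremals case by case, according to how a line can meet a sine curve. Uniqueness among nonsymmetric controls is not settled there. Keppler~\cite{keppler} starts from the theory of normal linear systems and the three structural facts above. He lists an infinite sequence of candidate families in the phase plane, proves by differentiation that time and displacement increase along the first family, and shows that this family beats the others.

Both proofs first describe all possible optimal controls and then compare them. \emph{Can the comparison be made without the description?} We show that it can. The contributions are:
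\begin{enumerate}
\item One identity, \eqref{eq:gap}, compares an explicit bang-bang control with every rest-to-rest maneuver of the same duration. It gives optimality and uniqueness together. Uniqueness then gives strict monotonicity of the time-displacement law, with no differentiation (Lemma~\ref{lem:dominance}).
\item We deduce the synthesis theorem and the Pythagorean identity \cite[Theorems~1 and~2]{keppler} at full strength (Theorems~\ref{thm:main} and~\ref{thm:pyth}). Existence, uniqueness, the bang-bang property and the three structural facts are conclusions of the proof, not inputs to it.
\end{enumerate}

The ingredients have clear precedents. Bounding one integral of a bounded function, after subtracting a multiple of a constrained integral, is the argument of the Neyman--Pearson lemma~\cite{neyman} and of the moment method in linear control~\cite{krasovskii}. Testing a candidate against a switching function is standard for flexible structures~\cite{singh,benasher}. The fixed-time formulation and the line-minus-sine switching function occur in~\cite{hegerfeldt}. The inequality for $\sin\tau/\tau$ that we need is essentially \cite[Lemma~3]{keppler}, where it determines the sign of a derivative; we prove it again below. What we add is the observation that this inequality determines the sign of the switching function on the whole real line. No other extremal then has to be examined.

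\section{Problem Formulation}\label{sec:problem}

In normalized units the system is
\begin{equation}\label{eq:dyn}
\dot x_1=x_2,\qquad \dot x_2=u,\qquad
\dot x_3=x_4,\qquad \dot x_4=-x_3+u .
\end{equation}
A \emph{control of duration} $T\ge0$ is a measurable function $u\colon[-T/2,T/2]\to[-1,1]$. Controls that agree almost everywhere are identified.

\begin{problem}\label{prob}
Given $\bar x_1\in\mathbb R$, minimize $T$ over all controls that take \eqref{eq:dyn} from $\mathbf x(-T/2)=(\bar x_1,0,0,0)^\top$ to $\mathbf x(T/2)=\mathbf 0$.
\end{problem}

We call $L:=|\bar x_1|$ the \emph{step size}. Integrals without limits are taken over $\tau\in[-T/2,T/2]$. The variable $z:=x_4+ix_3$ satisfies $\dot z=iz+u$, so
\[
x_2(T/2)=\int u,\qquad
x_1(T/2)=\bar x_1+\int (T/2-\tau)\,u,\qquad
z(T/2)=e^{iT/2}\int e^{-i\tau}u .
\]
Hence $u$ performs the transfer if and only if $\int\tau u=\bar x_1$ and
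\begin{equation}\label{eq:moments}
\int u=\int u\cos\tau=\int u\sin\tau=0 .
\end{equation}
We call a control satisfying \eqref{eq:moments} a \emph{maneuver}, and the real number $\int\tau u$ its \emph{displacement}. Replacing $u$ by $-u$ reverses the displacement. Extending $u$ by zero to a longer interval gives a maneuver with the same displacement. A pair $(L,T)$ is \emph{achievable} if some maneuver of duration $T$ has displacement $L$.

\section{Candidate Optimal Controls}\label{sec:candidates}

We define one candidate for each duration, check that it is a maneuver (Lemma~\ref{lem:feasible}), and show that it travels farther than any other (Lemma~\ref{lem:dominance}). These two lemmas solve Problem~\ref{prob}. Lemma~\ref{lem:fw} only translates the answer into the parametrization of~\cite{keppler}.

\subsection{The Canonical Control Family}

\begin{definition}
For $T\ge0$ put
\begin{equation}\label{eq:def}
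\gamma=\gamma(T):=\arccos\bigl(\cos^2(T/4)\bigr)\in[0,\pi/2],
\qquad
\Lambda(T):=T^2/4-2\gamma(T)^2 .
\end{equation}
The \emph{canonical control} of duration $T$ is $u_T(\tau):=\sgn\bigl(\tau(|\tau|-\gamma)\bigr)$.
\end{definition}

Equivalently, $\gamma(T)$ is the only solution in $[0,\pi]$ of the \emph{closure equation}
\begin{equation}\label{eq:closure}
2\cos\gamma=1+\cos(T/2).
\end{equation}

\begin{lemma}\label{lem:feasible}
For every $T\ge0$, the control $u_T$ is a maneuver with displacement $\Lambda(T)$.
\end{lemma}

\begin{proof}
We have $\gamma\le T/2$. Otherwise $0\le T/2<\gamma\le\pi/2$ would give $2\cos\gamma<2\cos(T/2)\le1+\cos(T/2)$, contrary to \eqref{eq:closure}. Since $u_T$ is odd, $\int u_T=\int u_T\cos\tau=0$. It equals $-1$ on $(0,\gamma)$ and $+1$ on $(\gamma,T/2)$, so
\[
\int u_T\sin\tau=2\bigl(2\cos\gamma-1-\cos(T/2)\bigr)=0,
\qquad
\int\tau u_T=T^2/4-2\gamma^2. \qedhere
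\]
\end{proof}

\subsection{Dominance at Fixed Maneuver Time}

\begin{lemma}\label{lem:dominance}
The following statements hold.
\begin{enumerate}
\item Every maneuver $u$ of duration $T$ has displacement $d\le\Lambda(T)$, with equality only for $u=u_T$.
\item $\Lambda$ is a continuous, strictly increasing bijection of $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item (i).} Let $S(\tau):=\sin\tau/\tau$, with $S(0):=1$. This even function is strictly decreasing on $[0,\pi/2]$, because the sine is strictly concave there. For $\tau>\pi/2$ we have $S(\tau)\le1/\tau<2/\pi=S(\pi/2)$. Since $\gamma\in[0,\pi/2]$, it follows that $S(\gamma)-S(\tau)$ has the sign of $|\tau|-\gamma$ for every real $\tau$. Thus
\[
\sigma(\tau):=S(\gamma)\,\tau-\sin\tau=\tau\bigl(S(\gamma)-S(\tau)\bigr)
\qquad\text{satisfies}\qquad \sgn\sigma=u_T .
\]
By \eqref{eq:moments} and Lemma~\ref{lem:feasible}, $\int(u_T-u)\sin\tau=0$. Therefore
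\begin{equation}\label{eq:gap}
\boxed{\;S(\gamma)\bigl(\Lambda(T)-d\bigr)=\int\sigma\,(u_T-u)=\int|\sigma|\,|u_T-u|,\;}
\end{equation}
where the second equality uses $u_T=\sgn\sigma$ and $|u|\le1$. As $S(\gamma)>0$ and $\sigma$ vanishes only at $0$ and $\pm\gamma$, item~(i) follows.

\emph{Item (ii).} Let $0\le T<T'$. Extending $u_T$ by zero gives a maneuver of duration $T'$ and displacement $\Lambda(T)$. It vanishes on an interval, so it is not $u_{T'}$. By item~(i), $\Lambda(T)<\Lambda(T')$. Finally, \eqref{eq:def} shows that $\Lambda$ is continuous, $\Lambda(0)=0$, and $\Lambda(T)\ge T^2/4-\pi^2/2\to\infty$.
\end{proof}

\subsection{Properties of $f$, $g$ and $w$}

Keppler~\cite{keppler} expresses the solution through the duration $\alpha\ge0$ of the first bang. With
\[
r:=\sqrt{5-4\cos\alpha},\qquad
\gamma_1:=\arcsin\frac{\sin\alpha}{r},\qquad
\gamma_2:=\arccos\frac1r,
\]
his maps are
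\begin{equation}\label{eq:fgw}
g(\alpha):=\gamma_1+\gamma_2,\qquad
f(\alpha):=2\bigl(\alpha+g(\alpha)\bigr),\qquad
w(\alpha):=f(\alpha)^2/4-2g(\alpha)^2 .
\end{equation}
They are well defined and continuous, since $r^2=(2-\cos\alpha)^2+\sin^2\alpha\ge1$.

\begin{lemma}\label{lem:fw}
We have $g=\gamma\circ f$ and $w=\Lambda\circ f$. The maps $f$ and $w$ are strictly increasing bijections of $[0,\infty)$, and $h:=f\circ w^{-1}$ equals $\Lambda^{-1}$.
\end{lemma}

\begin{proof}
From $r\cos\gamma_1=2-\cos\alpha\ge1=r\cos\gamma_2$ we get $|\gamma_1|\le\gamma_2\le\pi/2$, so $g\in[0,\pi]$. Moreover,
\[
1=r\cos(g-\gamma_1)=(2-\cos\alpha)\cos g+\sin\alpha\sin g=2\cos g-\cos(\alpha+g).
\]
This is \eqref{eq:closure} with $T=f(\alpha)$. Hence $g=\gamma\circ f$ and $w=\Lambda\circ f$. Now $\alpha=f(\alpha)/2-\gamma(f(\alpha))$, so $f$ is injective. It is also continuous, with $f(0)=0$ and $f(\alpha)\ge2\alpha$, and is therefore a strictly increasing bijection of $[0,\infty)$. The claims on $w$ and $h$ follow from Lemma~\ref{lem:dominance}(ii).
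\end{proof}

\section{The Analytical Solution}\label{sec:solution}

The following is Theorem~1 of~\cite{keppler}, where the control \eqref{eq:ustar} is called the type-1 canonical control.

\begin{theorem}\label{thm:main}
Let $\bar x_1\in\mathbb R$ and $L=|\bar x_1|$, let $f,g,w$ be given by \eqref{eq:fgw}, and let $h=f\circ w^{-1}$. Problem~\ref{prob} has exactly one optimal control.
\begin{enumerate}
\item \emph{Synthesis.} The equation $w(\alpha)=L$ has a unique solution $\alpha^*\ge0$. The minimum time is $T^*=f(\alpha^*)$. With the synchronization time $T_s^*:=2g(\alpha^*)$, the optimal control is
\begin{equation}\label{eq:ustar}
u^*(\tau)=\sgn(\bar x_1)\cdot
\begin{cases}
-1,&-T^*/2\le\tau\le-T_s^*/2,\\
+1,&-T_s^*/2<\tau\le0,\\
-1,&0<\tau\le T_s^*/2,\\
+1,&T_s^*/2<\tau\le T^*/2,
\end{cases}
\end{equation}
that is, $u^*(\tau)=\sgn(\bar x_1)\sgn\bigl(\tau(|\tau|-T_s^*/2)\bigr)$ almost everywhere. Its first bang has duration $\alpha^*$.
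\item \emph{Minimum-time curve.} The achievable pairs $(L,T)$ are exactly those with $T\ge h(L)$, and equality characterizes the time-optimal maneuvers. The curve $T=h(L)$ is parametrized by $(L,T)=(w(\alpha),f(\alpha))$, $\alpha\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the symmetry $u\mapsto-u$ we may assume $\bar x_1=L$. Put $T^*:=h(L)=\Lambda^{-1}(L)$.

By Lemma~\ref{lem:feasible}, $u_{T^*}$ achieves $(L,T^*)$. Its extensions by zero achieve $(L,T)$ for all $T>T^*$. Conversely, suppose that $u$ achieves $(L,T)$. Lemma~\ref{lem:dominance} gives $L\le\Lambda(T)$, that is, $T\ge T^*$, and it gives $u=u_{T^*}$ if $T=T^*$. So $T^*$ is the minimum time and $u_{T^*}$ is the only optimal control.

By Lemma~\ref{lem:fw}, $\alpha^*=w^{-1}(L)$ is well defined, $f(\alpha^*)=T^*$, and $g(\alpha^*)=\gamma(T^*)$. Thus $u_{T^*}$ is \eqref{eq:ustar}, and its first bang lasts $T^*/2-g(\alpha^*)=\alpha^*$. The parametrization holds because $h\circ w=f$ and $w$ maps onto $[0,\infty)$.
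\end{proof}

\begin{remark}
The structural facts of \cite{barbieri,singh,paofranklin}, used in~\cite{keppler} as (P1)--(P3), now follow. The control \eqref{eq:ustar} is odd and switches at most three times. Because it is odd, the curve $\bigl(\bar x_1-x_1(-\tau),\,x_2(-\tau),\,-x_3(-\tau),\,x_4(-\tau)\bigr)$ solves the same initial-value problem as the optimal trajectory $\mathbf x(\tau)$. The two coincide, which is the phase-plane symmetry.
\end{remark}

\section{The Flexibility Penalty}\label{sec:penalty}

Without the oscillator, a control of duration $T$ satisfies $\int\tau u\le\int|\tau|=T^2/4$, with equality for $u=\sgn\tau$. This recovers the rigid-body minimum $T_r=2\sqrt L$. The next result, Theorem~2 of~\cite{keppler}, compares it with the flexible minimum.

\begin{theorem}\label{thm:pyth}
For every $L>0$, the optimal pair $(T^*,T_s^*)$ is the only solution $(T,T_s)\in[0,\infty)\times[0,\pi]$ of
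\begin{equation}\label{eq:pyth}
T^2=T_r^2+2T_s^2,\qquad \sin^2(T/4)=2\sin^2(T_s/4).
\end{equation}
\end{theorem}

\begin{proof}
The second equation is equivalent to $\cos(T_s/2)=\cos^2(T/4)$. For $T_s\in[0,\pi]$ this means $T_s=2\gamma(T)$. The first equation then reads $\Lambda(T)=L$, whose only solution is $T=T^*$. Finally, $2\gamma(T^*)=T_s^*$.
\end{proof}

\begin{corollary}
For every $L>0$, the minimum time $T=T^*$ satisfies
\[
(T/2)^2-2\arccos^2\bigl(\cos^2(T/4)\bigr)=L,
\qquad
2\sqrt L\le T\le2\sqrt{L+\pi^2/2}.
\]
The lower bound is attained exactly at $L=(2n\pi)^2$ with integer $n\ge1$. The upper bound is attained exactly at $L=\pi^2\bigl[(2n+1)^2-\tfrac12\bigr]$ with integer $n\ge0$.
\end{corollary}

\begin{proof}
The equation is $\Lambda(T)=L$, and the bounds restate $0\le\gamma\le\pi/2$. By \eqref{eq:def}, $\gamma=0$ exactly when $T=4n\pi$, and $\gamma=\pi/2$ exactly when $T=2(2n+1)\pi$. Evaluating $\Lambda$ at these times gives the listed step sizes.
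\end{proof}

\section{Conclusions}\label{sec:conclusions}

For one undamped mode, the rest-to-rest problem can be solved without classifying extremals. The canonical control switches within $\pi/2$ of the midpoint of the maneuver, and the line that meets the sine curve at its switching times meets it nowhere else. Identity \eqref{eq:gap} turns this fact into optimality and uniqueness. Extension by zero then turns uniqueness into invertibility of the time-displacement law.

With damping or several modes the switching function has more terms, and the sign argument of Lemma~\ref{lem:dominance} does not apply as it stands. We make no claim about those cases.

\end{document}
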